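\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\def\E{{\bf E}\,}
\def\Es{{\bf E}^*}
\def\P{{\bf P}}
\def\R{{\bf R}}
\def\cc{{\sf c}}
\def\ee{{\sf e}}
\def\CC{{\sf C}}
\def\KK{{\sf K}}
\def\QQ{{\cal Q}}
\def\tr{\operatorname{tr}}
\def\Re{\operatorname{Re}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}
\def\negl{{\rm negl}}
\def\cqfd{\hfill$\square$\medbreak}

\title{On the Remainder Term for the Supremum of\\ Random Dirichlet Polynomials over Smooth Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the expected supremum over $t\in\R$ of $|\sum\varepsilon_n d(n)n^{-\sigma-it}|$, where the $\varepsilon_n$ are independent random signs and $n\le N$ has no prime factor above $N^{1/u}$. Here $u$ and $0\le\sigma<1/2$ are fixed, and $d\ge0$ is a multiplicative weight of mild growth, equal to a positive constant on the primes. We compare $S$ with an explicit sum $B$ over primes. For $1<u<2$ they agree up to a power saving. For $u>2$ we prove that
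$$S=B\,\big(1-e^{-(c+o(1))\sqrt{\log N}}\,\big)$$
and compute $c>0$, so that no power saving is possible. The same holds for $\sigma=1/2$ if the signs are replaced by complex Gaussian variables.
\end{abstract}

\section{Introduction}

Let $\{d(n),n\ge1\}$ be real weights and let $(\varepsilon_n)$ be independent Rademacher variables. Write $P^+(n)$ for the largest prime factor of $n$. Fix $u>1$ and put
$$y=N^{1/u},\qquad \tau=\pi(y),\qquad {\cal E}=\{n\le N:\ P^+(n)\le y\}.$$
Our object is
$$S=\E\sup_{t\in\R}\Big|\sum_{n\in{\cal E}}\varepsilon_n d(n)n^{-\sigma-it}\Big| .$$
As Bohr deduced from Kronecker's theorem, the supremum is unchanged if $n^{-it}$ is replaced by $z(n)=\prod_{p^a\|n}z_p^a$, where the $z_p$, $p\le y$, range independently over the unit circle.

For $d\equiv1$, $0\le\sigma<1/2$ and the full sum over $n\le N$, Hal\'asz and Queff\'elec found the order $N^{1-\sigma}/\log N$ (see \cite{Q}). Lifshits and Weber \cite{LW1} showed that $S$ is at least a constant times $N^{1/2-\sigma}(\tau/\log\tau)^{1/2}$, and that this is the true order when $u<2$. For $u>2$ their upper bound is larger by a factor $(\log\tau)^{1/2}$. Weber \cite{W} reduced this factor to $(\log\log\tau)^{1/2}$, and we know of no sharper published bound. Weights and the line $\sigma=1/2$ are treated in \cite{LW2}. The lower bound used there holds for arbitrary weights and reads
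\begin{equation}\label{LW}
S\ge c\sum_{\tau/2<j\le\tau}\Big(\sum_{n\in{\cal L}_j}\frac{d(n)^2}{n^{2\sigma}}\Big)^{1/2},
\qquad {\cal L}_j=\{kp_j\le N:\ P^+(k)\le p_{\tau/2}\},
\end{equation}
where $p_j$ is the $j$-th prime.

\medskip
We determine how far (\ref{LW}) can be improved. The most optimistic version uses every prime, credits each prime with all its multiples, and takes the complex Gaussian constant:
$$B=\frac{\sqrt\pi}{2}\sum_{p\le y}\Big(\sum_{n\in{\cal E},\ p|n}\frac{d(n)^2}{n^{2\sigma}}\Big)^{1/2}.$$
For the weights considered below and $u>2$, it turns out that $S/B$ tends to $1$ faster than any power of $1/\log N$. However, $S$ stays below $B$, and we find the size of the deficit.

Throughout, $d$ is nonnegative and multiplicative, and for some $\kappa,C>0$
\begin{equation}\label{hyp}
d(p)^2=\kappa,\qquad d(p^j)\le Cj^C\qquad(p\hbox{ prime},\ j\ge1).
\end{equation}
Let $\rho_\kappa$ be the continuous function on $(0,\infty)$ equal to $v^{\kappa-1}/\Gamma(\kappa)$ for $v\le1$ and satisfying $v\rho_\kappa'(v)+(1-\kappa)\rho_\kappa(v)+\kappa\rho_\kappa(v-1)=0$ for $v>1$. It is positive, and $\rho_1$ is Dickman's function. There is $c_d>0$ such that, as $x\to\infty$,
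\begin{equation}\label{BL}
\sum_{n\le x^v,\ P^+(n)\le x}d(n)^2\sim c_d\,\rho_\kappa(v)\,x^v(\log x)^{\kappa-1},
\end{equation}
uniformly for $v$ in compact subsets of $(0,\infty)$; see \cite{BL,TW}. (The case $v<1$ is a restatement of the case $v=1$.)

\begin{thm}\label{t1}
Let $d$ satisfy $(\ref{hyp})$, fix $0\le\sigma<1/2$ and $u>2$, and put $\theta=\kappa\rho_\kappa(u-2)/\rho_\kappa(u-1)$. Then, as $N\to\infty$,
\begin{equation}\label{main}
S=B\,\Big(1-\exp\Big\{-(1+o(1))\sqrt{5\theta^{-1}\log y}\,\Big\}\Big),
\end{equation}
and
\begin{equation}\label{Bsize}
B\sim\Big(\frac{\pi\kappa c_d\,\rho_\kappa(u-1)}{1-2\sigma}\Big)^{1/2}N^{1/2-\sigma}y^{1/2}(\log y)^{(\kappa-3)/2}.
\end{equation}
\end{thm}

{\bf Example 1.} Let $d\equiv1$, $\sigma=0$, $y=N^{1/3}$, and let $\Psi(x,y)$ count the $n\le x$ with $P^+(n)\le y$. Then
$$S=\frac{\sqrt\pi}2\sum_{p\le y}\Psi(N/p,y)^{1/2}\ \Big(1-e^{-(c+o(1))\sqrt{\log N}}\Big),\qquad c=\sqrt{\tfrac53(1-\log2)} .$$

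{\bf Example 2.} The divisor function satisfies (\ref{hyp}) with $\kappa=4$. For $u=3$ one finds $\theta=3/(22-24\log2)$.

\begin{rem}\rm
In Section 3 we show that $S/B=1+O(N^{-c})$ when $1<u<2$. So the threshold $\tau\approx N^{1/2}$, where the bounds of \cite{LW1,LW2} stop matching, is a real one, although the first term (\ref{Bsize}) does not show it. That section also treats $\sigma=1/2$ with complex Gaussian coefficients. We do not treat $u=2$, nor random signs on the line $\sigma=1/2$.
\end{rem}

\begin{rem}\rm
The variables $z_p$ with $p$ close to $y$ behave like the spins of a planar spin glass in a strong random field, and $B$ is the replica symmetric prediction for its maximum. Sharma and Young \cite{SY} found by the replica method that, for planar spins at zero temperature, this prediction is unstable however strong the field is. The remainder in (\ref{main}) measures that instability.

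Our proof borrows several ideas from spin glass theory. The upper bound adapts Guerra's interpolation \cite{G} and Mourrat's contact point argument for non-convex models \cite{M}. Lemma \ref{over} is a quantitative substitute for the Ghirlanda--Guerra identities \cite{GG} and for Panchenko's symmetry and synchronization of overlaps \cite{P}. The lower bound is a variant of Bolthausen's iteration \cite{Bo}, which Sellke \cite{Se} uses for optimization in a field. The limit theorems of that theory (see also \cite{CHI}) are not applied here: our model changes with $N$, and the effect we seek vanishes in the limit. We prove the estimates we need.
\end{rem}

\section{Proof of Theorem \ref{t1}.}

We first pass to a Gaussian process indexed by the large primes, and then set up an interpolation formula for it. The upper bound follows from this formula and a maximum principle. For the lower bound we compare the process with a quadratic one and construct a point where the latter is large.

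Put
$$L=\log y,\qquad \Lambda=\sqrt{5L/\theta},\qquad \delta=\exp(-L^{2/3}).$$
A quantity is {\it moderate} if its size is at most $y^{o(1)}$. It is {\it negligible}, written $\negl$, if it is $O(y\delta^c)$ for some $c>0$. Constants may depend on $d,\sigma,u$ and on the fixed parameters $\eta,\eta_0$ below. Symmetric matrices are ordered as quadratic forms.

Let $\Psi_d(X,x)=\sum_{n\le X,\,P^+(n)\le x}d(n)^2n^{-2\sigma}$. Partial summation in (\ref{BL}) gives
\begin{equation}\label{Psi}
\Psi_d(x^v,x)\sim\frac{c_d}{1-2\sigma}\,\rho_\kappa(v)\,x^{v(1-2\sigma)}(\log x)^{\kappa-1}.
\end{equation}
We rescale the coefficients to $b_n=c_Nd(n)n^{-\sigma}{\bf 1}_{\cal E}(n)$, where $c_N^2\kappa y^{-2\sigma}\Psi_d(N/y,y)=2$, and keep the letters $S,B$ for the rescaled quantities. Then $\|b\|_2^2\asymp y$, and we shall see that $B\asymp y/L$. So it suffices to show that, for all small $\eta,\eta_0>0$,
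\begin{equation}\label{goal}
y\,e^{-(1+\eta_0)\Lambda}\ll B-S\ll yL\,e^{-(1-\eta)\Lambda}.
\end{equation}

\medskip
{\bf Reduction to the large primes.}
Let ${\cal D}(z)=\sum\varepsilon_nb_nz(n)$. Add a coordinate $z_0$, and let $\cal G$ be the grid on which all coordinates are roots of unity of order $\lceil y^2\rceil$. Then $\log|{\cal G}|=O(y)$. As $\cal D$ has total degree $O(L)$, Bernstein's inequality gives
$$\max_{\cal G}\Re z_0{\cal D}(z)=(1+O(1/y))\sup|{\cal D}| .$$
Hence $S\ll\sqrt y\,\|b\|_2$ for any $b$ supported on $\cal E$, with Rademacher or Gaussian $\varepsilon_n$. The Cauchy--Schwarz inequality gives the same bound for $B$. Both are seminorms in $b$, so
\begin{equation}\label{lip}
\hbox{replacing $b$ by $b'$ changes $S$ and $B$ by }O(\sqrt y\,\|b-b'\|_2).
\end{equation}

Since $d(n)\le n^{o(1)}$, deleting the terms with $n\le\sqrt{Ny}$ changes $S$ by $O(y^{1-c})$. The remaining $b_n$ are $O(y^{-c})$. The function $\beta_0^{-1}\log\sum_{\cal G}\exp(\beta_0\Re z_0{\cal D}(z))$ is within $O(y/\beta_0)$ of the maximum, and its third derivative in $\varepsilon_n$ is $O(\beta_0^2b_n^3)$. Take for $\beta_0$ a small power of $y$ and exchange the $\varepsilon_n$ one at a time for standard Gaussian variables (Lindeberg's method, as in \cite{C}). This changes $S$ by $O(y^{1-c})$. We restore the deleted terms, and from now on the $\varepsilon_n$ are Gaussian.

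Going down from $y$, group the primes into blocks of $\nu=\lfloor\delta^2\tau\rfloor$ consecutive primes, for as long as whole blocks fit above $\delta y$. Call these primes {\it large}. The others are {\it small}; they are the primes up to some $y_0\sim\delta y$. There are $O(\delta^{-2})$ blocks, denoted by $s,s'$. By Hoheisel's theorem, $\pi(x+x^\vartheta)-\pi(x)\sim x^\vartheta/\log x$ for some $\vartheta<1$, so two primes in one block have ratio $1+O(\delta)$. Sums over $p$ will run over the large primes. Note that $\sum_p1/p\sim L^{-1/3}$.

Write $n=kr$, with $k$ composed of small primes and $r$ of large ones. Say that $r$ has {\it type} $J$ if it is a product of one prime from each block of the set $J$. Let $r_J$ be the largest integer of type $J$. Set $b^*_{kr}=b_{kr_J}$ if $r$ has type $J$, and $b^*_{kr}=0$ if $r$ has no type. Then $0\le b^*\le b$. Moreover $b_n^*=(1+O(\delta))b_n$, unless $r$ has no type or $n>(1-C\delta)N$. There are $O(\delta x)$ such exceptions up to any $x\le N$. Apply the Cauchy--Schwarz inequality on dyadic ranges, with the standard bound $\sum_{n\le x}d(n)^4\ll x(\log 2x)^C$. This gives $\|b-b^*\|_2^2\ll\delta^{1/2}L^Cy$, so by (\ref{lip}) we may use $b^*$ at negligible cost.

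Fix $w=(z_0,(z_p)_{p\le y_0})$. Apart from a centered term independent of the large coordinates, $\Re z_0{\cal D}$ is now
$$H(z)=\sum_{J\ne\emptyset}\ \sum_{r\ {\rm of\ type}\ J}\Re\big(\gamma_rz(r)\big),\qquad \gamma_r=z_0\sum_k\varepsilon_{kr}b^*_{kr}z(k).$$
Only $|J|\le u+1$ occurs. The $\gamma_r$ are independent. The numbers $v_J=\E|\gamma_r|^2$ and $\tilde v_J=\E\gamma_r^2$ are the same for all $r$ of type $J$, and only $\tilde v_J$ depends on $w$. For $p\in s$ define $a_p=a_s>0$ by
$$2a_s^2=\sum_{p|n}(b_n^*)^2=\sum_{J\ni s}\nu^{|J|-1}v_J .$$
Put $\lambda=\theta/y$. Uniformly in the blocks,
\begin{equation}\label{var}
v_s\sim2a_s^2\sim\frac{2y}p,\qquad
v_{ss'}\sim\sum_{J\supset\{s,s'\}}\nu^{|J|-2}v_J\sim2\lambda a_s^2a_{s'}^2 .
\end{equation}
Indeed $v_J=c_N^2\kappa^{|J|}r_J^{-2\sigma}\Psi_d(N/r_J,y_0)$, while the sum of $(b_n^*)^2$ over all multiples of $r_J$ is at most the same expression with $y$ in place of $y_0$. For $|J|\le2$, (\ref{Psi}) applies to both, because $u>2$.

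The small primes contribute $O(\sqrt{y_0y})$ to $B$. Thus
$$B=B_0+\negl,\qquad B_0=\sqrt{\pi/2}\,\sum_pa_p\sim\sqrt{2\pi}\,y/L,$$
which is (\ref{Bsize}) after undoing the scaling. We also record a consequence of (\ref{var}) and Mertens' theorem. If $\phi\ge0$ is nonincreasing, is $O(\sqrt L)$ and vanishes beyond $O(\sqrt L)$, then
\begin{equation}\label{mert}
\lambda\sum_pa_p^2\big(\phi(\log(y/p))+O(1)\big)=\frac\theta L\int_0^\infty\phi(x)\,dx+o(1).
\end{equation}

View each $z_p$ as a vector of $\R^2$, and define the $2\times2$ matrices $A_s(z,z')=\sum_{p\in s}z_p(z'_p)^{\sf T}$. The covariance of $H$ is $\xi(A(z,z'))$, where
\begin{equation}\label{xi}
\xi(A)=\sum_J\tr\Big(\KK_J\bigotimes_{s\in J}A_s\Big)
=\frac12\sum_J\Re\Big(v_J\prod_{s\in J}R(A_s)+\tilde v_J\prod_{s\in J}\tilde R(A_s)\Big).
\end{equation}
Here $\KK_J\ge0$ is the covariance of the real multilinear form $\Re(\gamma_rz(r))$, and
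$$R(A)=\tr A+i(A_{21}-A_{12}),\qquad \tilde R(A)=A_{11}-A_{22}+i(A_{12}+A_{21}).$$
The gradient of $\xi$ is moderate when all $\|A_s\|=O(\nu)$.

A {\it cell} is a finite set $Z$ of points $(z_p)_{p>y_0}$, with $\log|Z|=O(y)$, for which there are matrices $Q_s\ge0$ of trace $\nu$ such that $\|A_s(z,z)-Q_s\|\le y^{2/3}$ on $Z$. Split $\cal G$ according to $w$, and then into cells. This makes $\exp(O(\delta y))$ parts. Since all variances are $O(y)$, Gaussian concentration gives
\begin{equation}\label{red}
S=\sup_{w,Z}\ \E\max_ZH+\negl .
\end{equation}

\medskip
{\bf An interpolation formula.}
Fix a cell $Z$. Let $\beta=1/\delta$, $2\delta\le m\le1$ and $\bar m=m-\delta$. Let $X$ be a centered Gaussian process on $Z$. Let $h_p,g_p$ be centered planar Gaussian vectors with covariances $\cc_s,\ee_s>0$ for $p\in s$. All of these are independent, and $X(z)+(h+g)\cdot z$ is assumed to have variance $O(y)$. We write $\cc,\ee$ for the covariances of $h,g$. Define
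$$F_1=\frac1\beta\log\sum_{z\in Z}e^{\beta(X(z)+(h+g)\cdot z)},\qquad
F_0=\frac1m\log{\bf E}_g\,e^{mF_1},\qquad \Phi=\frac1\delta\log\E e^{\delta F_0}.$$
Jensen's inequality and Gaussian concentration give
\begin{equation}\label{Phimax}
\E\max_ZX\le\Phi\le\E F_0+O(\delta y)\le\E\max_Z\big(X+(h+g)\cdot z\big)+O(my).
\end{equation}
Let $\Es$ refer to the law of $(X,h,g,z)$ with density
\begin{equation}\label{dens}
\exp\big\{\delta(F_0-\Phi)+m(F_1-F_0)+\beta(X(z)+(h+g)\cdot z-F_1)\big\}
\end{equation}
relative to the original law times counting measure. Under it, let $z'$ be a conditionally independent copy of $z$ given $(X,h,g)$, and $z''$ one given $(X,h)$.

Let $\cal K$ and ${\cal K}_0$ be the covariance kernels of $X+(h+g)\cdot z$ and $X+h\cdot z$. They determine $\Phi$, which depends smoothly on them. When they vary with a parameter, Gaussian integration by parts gives
\begin{equation}\label{der}
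2\dot\Phi=\Es\big[\beta\dot{\cal K}(z,z)-(\beta-m)\dot{\cal K}(z,z')-\bar m\dot{\cal K}_0(z,z'')\big].
\end{equation}

\begin{lem}\label{fish}
Let $F$ be convex and Lipschitz, let $m>0$, and let $g$ have density proportional to $e^{mF(g)}$ relative to ${\cal N}(0,\ee)$. Put $M=\E\nabla^2F(g)$, the Hessian being a measure if $F$ is not smooth. Then
$$0\le mM\le\ee^{-1},\qquad \Cov\nabla F(g)\ge M\ee M,\qquad \E|g-m\ee\nabla F(g)|^2\le\tr\ee .$$
\end{lem}

{\bf Proof.} By mollification we may take $F$ smooth. Integration by parts shows that $\varsigma=\ee^{-1}g-m\nabla F$ is centered, with $\E\varsigma\varsigma^{\sf T}=\ee^{-1}-mM$ and $\E(\nabla F)\varsigma^{\sf T}=M$. The first and third claims follow at once, and the second follows from $\Cov(\nabla F-M\ee\varsigma)\ge0$. \cqfd

The symmetric part of $A_s(z,z')$ lies between $\pm Q_s'$, where $Q_s'=\frac12(A_s(z,z)+A_s(z',z'))$. It therefore equals $(Q_s')^{1/2}O_s(Q_s')^{1/2}$ for a symmetric contraction $O_s$. Put $D_s'=Q_s-Q_s^{1/2}O_sQ_s^{1/2}$. Then $0\le D_s'\le2Q_s$, and $Q_s-D'_s$ is within $O(y^{5/6})$ of that symmetric part. Define $D_s''$ in the same way from $(z,z'')$. For a set $\cal A$ of blocks let
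$$\QQ(D)=\sum_{\{s,s'\}\subset{\cal A}}\tr\big(\KK_{ss'}\,D_s\otimes D_{s'}\big).$$

\begin{lem}\label{over}
Suppose that $\cc^{-1}$ and $\ee^{-1}$ have moderate operator norms.

a) The antisymmetric parts of $A_s(z,z')$ and $A_s(z,z'')$ are at most $y^{1/2+o(1)}$ in $L^2$.

b) Suppose also that, for all $s\in\cal A$ and all symmetric $T$ with $\|T\|\le1$, the second derivative of $\Phi$ along $(\cc_s-xT,\ee_s+xT)$ at $x=0$ is bounded above by $y^{1+o(1)}$. Then $\Es\QQ(D'')\ge\QQ(\Es D'')-\negl$.
\end{lem}

{\bf Proof.} Let $\mu$ and $\Sigma$ be the mean and covariance of $z$ given $(X,h)$. Differentiating in $h$,
\begin{equation}\label{hess}
\nabla F_0=\mu,\qquad \nabla^2F_0=m\Sigma+(1-m/\beta)\,\Es[\nabla^2F_1\,|\,X,h].
\end{equation}
By Lemma \ref{fish}, the last term is nonnegative and has moderate operator norm.

Put $Y=\cc^{-1}h-\ee^{-1}g$, and let $\partial_v$ denote differentiation along $(h+xv,g-xv)$. In this direction the density (\ref{dens}) varies only through its factor $e^{-\bar mF_0}$. So, for $v=v(z)$ and $\phi=\phi(z,X,h)$, integration by parts gives
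\begin{align}
\Es[(v\cdot Y)\phi]&=\Es[\partial_v\phi-\bar m(v\cdot\mu)\phi],\label{ibp1}\\
\Es(v\cdot Y)^2&=\Es\big[v\cdot(\cc^{-1}+\ee^{-1})v+\bar m^2(v\cdot\mu)^2-\bar m\,v\cdot\nabla^2F_0\,v\big].\label{ibp2}
\end{align}

a) Let $v_p=iz_p$ for $p\in s$, and $v_p=0$ otherwise. The kernel $v\cdot z''$ is antisymmetric in $(z,z'')$, and it determines the antisymmetric part of $A_s(z,z'')$. Its conditional expectations given $(X,h,z)$ and given $(X,h,z'')$ are orthogonal and have equal norms. Hence, with $I_2=\Es(v\cdot z'')^2$,
$$\Es(v\cdot\mu)^2\le I_2/2,\qquad \Es[v\cdot\Sigma v]=I_2-\Es(v\cdot\mu)^2\ge I_2/2 .$$
The left side of (\ref{ibp2}) is nonnegative and $\nabla^2F_0\ge m\Sigma$. Therefore
$$\tfrac12\delta\bar m\,I_2\le\Es[v\cdot(\cc^{-1}+\ee^{-1})v]\le y^{1+o(1)} .$$
For $z'$, differentiate along $g+xv$ instead. Since $v\cdot z=0$, the density varies only through $e^{-(\beta-m)F_1}$, and $\nabla^2F_1$ is $\beta$ times the covariance of $z$ given $(X,h,g)$. The same computation, applied to $\Es(v\cdot\ee^{-1}g)^2\ge0$, gives $\frac12m(\beta-m)\Es(v\cdot z')^2\le\Es[v\cdot\ee^{-1}v]$.

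b) Let $T$ act on the coordinates of its block, and as zero elsewhere. Replace $(h,g)$ by $(h-xT\cc^{-1}h,\ g+xT\ee^{-1}g)$. This adds $-x\,Tz\cdot Y$ to $(h+g)\cdot z$. The second derivative of $\Phi$ at $x=0$ is then the sum of the three successive conditional variances of $Tz\cdot Y$, with weights $\beta,m,\delta$. So it is at least $\delta\Var^*(Tz\cdot Y)$. On the other hand, the new covariances are
$$\cc_s-2xT+x^2T\cc_s^{-1}T,\qquad \ee_s+2xT+x^2T\ee_s^{-1}T .$$
The hypothesis and (\ref{der}) bound the same derivative by $y^{1+o(1)}$. Thus $\Var^*(Tz\cdot Y)\le y^{1+o(1)}$.

Let $U$ be another such matrix, on any block of $\cal A$, and put
$$V_0=\Cov^*(T\mu\cdot\mu,U\mu\cdot\mu),\qquad V_1=\Es[T\mu\cdot\Sigma U\mu],\qquad V_2=\Es\tr(T\Sigma U\Sigma).$$
Apply (\ref{ibp1}) with $v=Tz$, taking for $\phi$ the centered versions of $Uz\cdot\mu$ and of $U\mu\cdot\mu$. By the variance bound and (\ref{hess}), up to errors $y^{3/2+o(1)}$,
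$$m(V_1+V_2)=\bar m(V_0+V_1),\qquad 2mV_1=\bar mV_0 .$$
So $V_1=mV_2/(m+\bar m)$ and $V_0=2mV_1/\bar m$. With errors of the same size,
$$\Cov^*(Tz\cdot z'',Uz\cdot z'')=V_0+2V_1+V_2=c_mV_2,$$
where $c_m>0$ is moderate and independent of $T,U$. Now $V_2$ is the corresponding covariance for the pair $(z-\mu,z''-\mu)$. The form $\QQ$ has a moderate number of coefficients, each at most $y^{-1+o(1)}$. Using a) to discard antisymmetric parts, we obtain
$$\Es\QQ(D'')-\QQ(\Es D'')=c_m\,\Es\QQ\big(A(z-\mu,z''-\mu)\big)+O(y^{5/6+o(1)}).$$
The expectation on the right is nonnegative, because $\QQ(A(\cdot,\cdot))$ is a covariance kernel and its two arguments are conditionally independent with the same law. \cqfd

Suppose that $\dot{\cal K}=\dot{\cal K}_0=\psi(A)$, where $\psi$ has moderate gradient and $\psi(Q)=O(y)$. If $\cc^{-1},\ee^{-1}$ are moderate, then part a) turns (\ref{der}) into
\begin{equation}\label{der2}
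2\dot\Phi=(\beta-m)\,\Es[\psi(Q)-\psi(Q-D')]+\bar m\,\Es[\psi(Q)-\psi(Q-D'')]+\negl .
\end{equation}

\medskip
{\bf Proof of the upper bound.}
Fix $w$ and $Z$; all estimates will be uniform in them. Let $\CC_s$ be the gradient of $\xi$ in $A_s$ at $Q$. By (\ref{xi}) and (\ref{var}),
$$\CC_s\ge\KK_s,\qquad \tr\CC_s=2a_s^2\sim\tr\KK_s .$$
Let $\cal A$ be the set of blocks with $\KK_s\ge\frac12a_s^2I$, and put $\psi(A)=\xi(A)-\sum_s\tr(\CC_sA_s)$. For $0\le D_s\le2Q_s$ we have
\begin{equation}\label{conc}
\psi(Q-D)-\psi(Q)\ge\QQ(D)\ge0 .
\end{equation}
To see this, write $Q_s-D_s=Q_s^{1/2}O_sQ_s^{1/2}$. The contractions $O_s$ act on different tensor factors and so commute. Since $\prod o_s-1+\sum(1-o_s)\ge0$ for numbers $o_s\in[-1,1]$, every $J$ contributes a nonnegative amount to the left side. The pairs $J\subset\cal A$ contribute $\QQ(D)$.

Let $\eta$ be small in terms of $\eta_0$, and choose
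$$\alpha=\tfrac25(1+\eta_0)\Lambda,\qquad \zeta=e^{-\alpha},\qquad m=\zeta^{1/2}.$$
For $D_s\ge0$ put $[D_s]=2\sqrt{\det D_s}=(R(D_s)^2-|\tilde R(D_s)|^2)^{1/2}$. As $|\tilde v_{ss'}|\le v_{ss'}$, the reversed Cauchy--Schwarz inequality and (\ref{xi}) show that the term $\{s,s'\}$ of $\QQ(D)$ is at least $\frac12v_{ss'}[D_s][D_{s'}]$. We insert (\ref{var}) and add the diagonal terms, which total $O(\delta y)$. Then
\begin{equation}\label{lor}
\begin{split}
\QQ(D)&\ge(1-o(1))\frac\lambda2\Big(\sum_{s\in\cal A}a_s^2[D_s]\Big)^2-\negl\\
&\ge\zeta\sum_{s\in\cal A}a_s^2[D_s]-(1+o(1))\frac{\zeta^2}{2\lambda}-\negl .
\end{split}
\end{equation}

Next we study a single prime. For $0\le\ee\le\CC_s+2\delta I$, take independent planar vectors $h\sim{\cal N}(0,\CC_s+2\delta I-\ee)$ and $g\sim{\cal N}(0,\ee)$, and set
$$F(x)=\max_{|z|=1}\Big(x\cdot z-\frac m2\,z\cdot\ee z\Big),\qquad
\varphi_s(\ee)={\bf E}_h\,\frac1m\log{\bf E}_g\,e^{mF(h+g)} .$$

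\begin{lem}\label{site}
We always have $\varphi_s(\ee)\le\varphi_s(0)$. If $s\in\cal A$ and $\ee=a_s^2\zeta f$, with $0<f<(2/\eta)I$ and $\frac12\tr f\ge1-3\eta$, then for a constant $C_\eta$ and large $N$
$$\varphi_s(0)-\varphi_s(\ee)\ge\Gamma_s:=(1-7\eta)\,\frac{m\zeta^2a_s^2}4\Big(\log\frac1{\max(\zeta^{1/2},\,ma_s\zeta)}-C_\eta\Big)_+ .$$
\end{lem}

{\bf Proof.} By scaling we may take $a_s=1$, with $ma_s$ in place of $m$. Replace $\ee$ by $t\ee$, $0<t\le1$, and let $\langle\cdot\rangle$ be the mean over $g$ tilted by $e^{mF}$, given $h$. In $\frac d{dt}\varphi_s(t\ee)$, the change of the two covariances contributes $\frac m2\E\langle\nabla F\rangle\cdot\ee\langle\nabla F\rangle$. The change of $F$ contributes $-\frac m2\E\langle\nabla F\cdot\ee\nabla F\rangle$, because $\nabla F$ is the maximizing $z$. With $M=\langle\nabla^2F\rangle$, Lemma \ref{fish} gives
$$-\frac d{dt}\varphi_s(t\ee)=\frac m2\,{\bf E}_h\tr(\ee\Cov\nabla F)\ge\frac{mt}2\,{\bf E}_h\tr(\ee M\ee M)\ge0 .$$

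For the second claim put $r=\max(\zeta^{1/2},m\zeta)$. Let $K$ be a large constant, and let $o_K(1)$ denote errors which are as small as we please once $K$, and then $N$, are large. Suppose $Kr\le|h|\le1/K$. Lemma \ref{fish} gives $\langle|g|^2\rangle=O(r^2)$, so $|g|\le K^{-1/2}|h|$ with tilted probability $1-o_K(1)$. For such $g$ the maximum defining $F(x)$, $x=h+g$, is unique and nondegenerate, and
$$\nabla^2F(x)=\frac{(iz)(iz)^{\sf T}}{x\cdot z+O(m\zeta)}=\frac{vv^{\sf T}+o_K(1)}{|h|},\qquad v=\frac{ih}{|h|}.$$
The other values of $g$ add a nonnegative matrix to $M$, which can only increase $\tr(\ee M\ee M)$. Hence
$$\tr(\ee M\ee M)\ge\zeta^2|h|^{-2}\big((v\cdot fv)^2-o_K(1)\big).$$
The angular mean of $(v\cdot fv)^2$ is at least $(\frac12\tr f)^2\ge1-6\eta$. The covariance of $h$ exceeds $I/3$ and has trace at most $2+o(1)$, so the density of $h$ on our annulus is at least $(1-o_K(1))/2\pi$. Integrating over the annulus and over $t$ proves the claim, with $C_\eta=2\log K$. \cqfd

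A centered planar Gaussian vector whose covariance has eigenvalues $a^2(1\pm\varkappa)$ has mean length
\begin{equation}\label{len}
a\sqrt{\pi/2}\ \cdot\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\varkappa\cos x}\,dx .
\end{equation}
Thus $\varphi_s(0)\le\sqrt{\pi/2}\,a_s(1+O(\delta))$ for every $s$. If $s\notin\cal A$, then $\varkappa\ge1/3$, and a fixed proportion is lost in (\ref{len}). Since $\Gamma_s\le\zeta a_s$, it follows that
\begin{equation}\label{bad}
\varphi_s(0)\le\sqrt{\pi/2}\,a_s-\Gamma_s\qquad(s\notin{\cal A}).
\end{equation}

We now interpolate. For $0\le t\le1$, let $X$ be $\sqrt t$ times the part of $H$ with $|J|\ge2$. Take
$$\ee_s=a_s^2\zeta f_s\ \ (s\in{\cal A}),\qquad \ee_s=\delta I\ \ (s\notin{\cal A}),\qquad \cc_s=t\KK_s+(1-t)\CC_s+2\delta I-\ee_s,$$
where the matrices $0<f_s<(2/\eta)I$ are variables. Then $\cc_s\ge\delta I$, and the $t$-derivatives of $\cal K$ and ${\cal K}_0$ equal $\psi(A)$. Put
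$$\Delta(t,f)=B_0-\Phi+\frac{\bar m}2\sum_s\tr(\ee_sQ_s).$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1-\eta$ and to $1$ above $1$. Let $\Omega=(1+\eta)m\zeta^2/(4\lambda)$. We compare $\Delta$ with
$$\Theta(t,f)=\nu\sum_{s\in\cal A}\Big\{\Gamma_s\,\chi\big(\sqrt{\det f_s}+\eta\tr f_s+t\big)+\delta\log\det\big(f_s(\tfrac2\eta I-f_s)\big)\Big\}-t\,\Omega .$$
Because of the logarithms, $\Delta-\Theta$ attains its minimum at a point $(t,f)$ with $f$ interior. We claim that $t=0$ there.

By (\ref{der}), equality of the gradients in $f_s$ reads
\begin{equation}\label{grad}
\begin{split}
\frac{\bar m\zeta a_s^2}2\big(Q_s-\Es A_s(z,z'')\big)
={}&\nu\Gamma_s\chi'_s\Big(\frac{\sqrt{\det f_s}}2f_s^{-1}+\eta I\Big)\\
&+\nu\delta\Big(f_s^{-1}-(\tfrac2\eta I-f_s)^{-1}\Big),
\end{split}
\end{equation}
where $\chi'_s$ is the value of $\chi'$ in the term $s$. If $\chi'_s\ne0$, then $f_s<I/\eta$ and both terms on the right are nonnegative. In every case, therefore, the last term has norm at most $y^{1+o(1)}$. So $f_s^{-1}$ and $(\frac2\eta I-f_s)^{-1}$ are moderate, and the Hessian of $\Theta$ in $f_s$ has norm at most $y^{1+o(1)}$. At a minimum the Hessian of $\Delta$ dominates that of $\Theta$. Hence all hypotheses of Lemma \ref{over} hold at our point.

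Combining (\ref{der2}), (\ref{conc}), Lemma \ref{over} b) and (\ref{lor}), we get
$$\partial_t\Delta\ge\frac{\bar m}2\QQ(\Es D'')-\negl
\ge\sum_{s\in\cal A}\frac{\bar m\zeta a_s^2}2[\Es D''_s]-(1+o(1))\frac{m\zeta^2}{4\lambda}-\negl .$$
The function $[\,\cdot\,]$ is increasing and homogeneous, and $[\frac12\sqrt{\det f}\,f^{-1}]=1$. By (\ref{grad}), the sum over $s$ is thus at least $\nu\sum_{\cal A}\Gamma_s\chi_s'-\negl$. Every negligible quantity is $o(m\zeta^2/\lambda)$, so $\partial_t\Delta>\partial_t\Theta$. This is impossible at a minimum with $t>0$, and the claim follows.

At $t=0$ we have $X=0$. Use $\Phi\le\E F_0+O(\delta y)$, and replace $F_1$ by the maximum over $Z$ at cost $O(\delta y)$. On $Z$,
$$\bar m\sum_s\tr(\ee_sQ_s)=m\,z\cdot\ee z+\negl .$$
Move this term inside the maximum, and enlarge $Z$ to the whole torus. The expectation then factorizes over the primes:
$$\Delta(0,f)\ge\nu\sum_s\big(\sqrt{\pi/2}\,a_s-\varphi_s(\ee_s)\big)-\negl .$$
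If $\chi(\sqrt{\det f_s}+\eta\tr f_s)\ne0$, then $\frac12\tr f_s\ge1-3\eta$. So Lemma \ref{site} and (\ref{bad}) give
$$\Delta-\Theta\ge\nu\sum_{s\notin\cal A}\Gamma_s-\negl$$
at $t=0$, and therefore everywhere. Take $t=1$ and $f_s=\delta I$. There $X+(h+g)\cdot z$ has the law of $H$ plus an independent centered field, so $\Phi\ge\E\max_ZH$. Consequently
$$B_0-\E\max_ZH\ge\nu\sum_s\Gamma_s-\Omega-\negl .$$
Since $m\zeta=\zeta^{3/2}$ and $a_p^2\sim y/p$, the sum is evaluated by (\ref{mert}) with $\phi(x)=\frac12\min(\alpha,3\alpha-x)_+$. Here $\int\phi=5\alpha^2/4=(1+\eta_0)^2L/\theta$. We conclude that
$$B_0-\E\max_ZH\ge\frac{m\zeta^2}{4\lambda}\Big((1-7\eta)(1+\eta_0)^2-1-\eta-o(1)\Big)\gg y\,e^{-5\alpha/2}.$$
By (\ref{red}), this is the first inequality of (\ref{goal}).

\bigskip
{\bf Proof of the lower bound.}
For $w$ uniform on its torus, $|\tilde v_J|^2$ has mean $\sum_kb_{kr_J}^4\le v_J\max_kb_{kr_J}^2$. If $|J|\le2$, then $N/r_J\ge y^{u-2}$, and this is $O(y^{-c}v_J^2)$. The number of such $J$ is moderate. We may therefore fix $w$ with $|\tilde v_J|\le y^{-c}v_J$ for all $1\le|J|\le2$, with a smaller $c>0$.

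Take $Q_s=\frac\nu2I$. Let $Z_0$ be the set of all $z$ with $\|A_s(z,z)-Q_s\|\le y^{2/3}$ for every $s$, and let the cell $Z$ be a $y^{-5}$-net of $Z_0$. For $0\le D_s\le2Q_s$ put $\ell_s=\tr D_s$ and $\ell=\sum_sa_s^2\ell_s$. Then $R(Q_s-D_s)=\nu-\ell_s$ and $|\tilde R(Q_s-D_s)|\le\ell_s\le2\nu$. Expand (\ref{xi}). By (\ref{var}), the nonlinear terms with $|J|\ge3$ total $o(\sum v_{ss'}\ell_s\ell_{s'})$, and so do those involving $\tilde v_{ss'}$. Hence, for some $\lambda'\sim\lambda$,
\begin{equation}\label{incr}
\xi(Q)-\xi(Q-D)\ge\ell-\tfrac12\lambda'\ell^2-O(y^{1-c}).
\end{equation}

Write $x=x(z)=(a_pz_p)_p$ and $t_0=1-\lambda'\sum_pa_p^2$, so that $1-t_0\asymp L^{-1/3}$. Let $G=(G_p)$ consist of independent standard planar Brownian motions. Let $W$ be a symmetric Gaussian matrix with $\E(x\cdot Wx)(x'\cdot Wx')=2(x\cdot x')^2$ (a GOE matrix), independent of $G(t_0)$. Define
$$H_0(z)=G(t_0)\cdot x+\tfrac12\sqrt{\lambda'}\ x\cdot Wx .$$
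Its covariance is a function $\xi_0(A)$ with $\xi_0(Q)-\xi_0(Q-D)=\ell-\frac12\lambda'\ell^2$. Apply (\ref{der2}) to $X=\sqrt t\,H+\sqrt{1-t}\,H_0$, with independent summands, $m=2\delta$ and $\cc_s=\ee_s=\delta I$. By (\ref{incr}) and (\ref{Phimax}),
\begin{equation}\label{cmp}
\E\max_ZH\ge\E\max_{Z_0}H_0-\negl .
\end{equation}

We shall build a point $z$ from $G$, and afterwards a matrix $W$ with the required law. Put $\Lambda'=(1-\eta)\Lambda$, $\delta_p=e^{-\Lambda'}\sqrt{y/p}$, and
$$T_p=\inf\big\{t\ge\tfrac12:\ (1-t)\big(|G_p(t)|+\sqrt{1-t}\,\big)\le\delta_p\big\},\qquad z_p=\frac{G_p(T_p)}{|G_p(T_p)|}.$$
The $z_p$ are independent and uniform on the circle. By Hoeffding's inequality, $z\in Z_0$ except with probability $O(\exp(-y^c))$. Let $M(t)$ be the conditional expectation of $x$ given $G$ up to time $t$.

\begin{lem}\label{stop}
For large $N$,
\begin{align}
\E\, x\cdot G(1)&\ge B_0-O(yLe^{-\Lambda'}),\label{loss}\\
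\lambda'\,\E|x-M(t)|^2&\le(1-\eta)(1-t),\qquad t_0\le t<1.\label{contr}
\end{align}
\end{lem}

{\bf Proof.} We have $\E z_p\cdot G_p(1)=\E|G_p(T_p)|$ and $\E|G_p(1)|=\sqrt{\pi/2}$. We show that these differ by $O(L\delta_p)$. This gives (\ref{loss}), since $a_p\delta_p\ll e^{-\Lambda'}y/p$.

We may assume $\delta_p<1/4$. Then $T_p>1/2$, and equality holds at $T_p$ in its definition. On $\{1-T_p\ge\zeta\}$ we have $|G_p(T_p)|+\sqrt{1-T_p}\le\delta_p/\zeta$. On this event, then, $|G_p(1)|\le\delta_p/\zeta$ with conditional probability bounded below. Hence $\P\{1-T_p\ge\zeta\}\ll\delta_p^2/\zeta^2$ for all $\zeta>0$, and $\E(1-T_p)^2\ll L\delta_p^2$. By Jensen's inequality the difference in question is at most
$$\E\Big(\sqrt{|G_p(T_p)|^2+2(1-T_p)}-|G_p(T_p)|\Big)\le\frac2{\delta_p}\,\E(1-T_p)^2\ll L\delta_p .$$

For (\ref{contr}) write $1-t=\zeta=e^{-\alpha}$, and condition on $G$ up to time $t$. If $T_p\le t$, then $z_p$ is known. Otherwise put $h=G_p(t)$ and $v=G_p(T_p)-h$, and let $v_\perp$ be the component of $v$ orthogonal to $h$. Then
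$$\Big|z_p-\frac h{|h|}\Big|^2\le\frac{v_\perp^2}{|h|^2}+C\,\frac{|v|^3}{|h|^3}.$$
So the conditional variance of $z_p$ is at most $\zeta|h|^{-2}+C\zeta^{3/2}|h|^{-3}$, and also at most $1$. The region $|h|\le\sqrt\zeta$ contributes $O(\zeta)$. Outside it, $T_p>t$ forces $|h|>\delta_p/2\zeta$. The density of $h$ is at most $1/(2\pi t)$, so the mean conditional variance is at most
$$\frac\zeta t\Big(\log_+\frac1{\max(\zeta^{1/2},\,\delta_p/\zeta)}+O(1)\Big).$$
Apply (\ref{mert}) with $\phi(x)=\min(\alpha/2,\ \Lambda'-\alpha-x/2)_+$. If $\alpha\le2\Lambda'/3$, then
$$\int\phi=\alpha\Lambda'-\tfrac54\alpha^2\le\Lambda'^2/5 .$$
Otherwise $\int\phi\le\Lambda'^2/9$. As $\theta\Lambda'^2/(5L)=(1-\eta)^2$ and $t\ge t_0\to1$, (\ref{contr}) follows. \cqfd

Define $t_{j+1}=1-\lambda'\E|x-M(t_j)|^2$, and stop at the first $k$ with $1-t_k\le\delta$. By (\ref{contr}), $k=O(L)$ and $t_j-t_{j-1}\ge\eta\delta$ for $1\le j\le k$. Put $M_1=M(t_0)$ and $M_j=M(t_{j-1})-M(t_{j-2})$ for $2\le j\le k$. These vectors are orthogonal in mean, and
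$$\E\,x\cdot M_j=\E|M_j|^2=(t_j-t_{j-1})/\lambda'=y^{1+o(1)} .$$
Each scalar product among $x,M_1,\dots,M_k$ is a sum over $p$ of independent terms of size $O(1/\delta)$. Except with probability $O(\exp(-y^c))$, all of them lie within $y^{3/5}$ of their means. Let $\omega_1,\dots,\omega_k$ be the Gram--Schmidt orthonormalization of $M_1,\dots,M_k$, with a fixed rule in degenerate cases. Outside the same event,
\begin{equation}\label{gs}
\sqrt{\lambda'}\ x\cdot\omega_j=\sqrt{t_j-t_{j-1}}+O(y^{-1/4}).
\end{equation}

Let $P_j$ be the projection onto the orthogonal complement of $\omega_1,\dots,\omega_j$, and let $g_j=(G(t_j)-G(t_{j-1}))/\sqrt{t_j-t_{j-1}}$. Take a GOE matrix $W'$ and ${\cal N}(0,2)$ variables $\vartheta_j$, independent of each other and of $G$. Set
$$W=\sum_{j=1}^k\Big(\omega_j(P_jg_j)^{\sf T}+(P_jg_j)\omega_j^{\sf T}+\vartheta_j\omega_j\omega_j^{\sf T}\Big)+P_kW'P_k .$$
The vector $\omega_j$ is known at time $t_{j-1}$, and $g_j$ is a standard Gaussian vector independent of that past. Backward induction on $j$ shows that, given $G$ up to time $t_j$, the matrix $P_jWP_j$ is GOE on the range of $P_j$. For $j=0$ this says that $W$ is GOE and independent of $G(t_0)$, as required.

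The terms in $\vartheta_j$ and $W'$ have mean zero, so
$$\E H_0(z)=\E\,x\cdot G(t_0)+\sum_{j=1}^k\E\big[\sqrt{\lambda'}\,(x\cdot\omega_j)(x\cdot P_jg_j)\big].$$
For $i\le j$ the variable $\omega_i\cdot g_j$ is standard Gaussian. Thus $x\cdot P_jg_j$ differs from $x\cdot g_j$ by $O(k\sqrt y)$ in $L^2$. Also $x\cdot g_j$ is $O(y)$ in $L^2$. By (\ref{gs}) the sum telescopes:
$$\E H_0(z)=\E\,x\cdot G(t_k)+O(y^{4/5})=\E\,x\cdot G(1)+\negl .$$
The event $z\notin Z_0$ contributes $O(1)$. Together with (\ref{loss}), (\ref{cmp}) and (\ref{red}), this gives the second inequality of (\ref{goal}). Theorem \ref{t1} is proved. \cqfd

\section{Other results}

The deficit in Theorem \ref{t1} comes from integers with two prime factors close to $y$. For $u<2$ there are none, and the remainder is much smaller.

\begin{thm}\label{t2}
Let $d$ satisfy $(\ref{hyp})$, and fix $0\le\sigma<1/2$ and $1<u<2$. Then $S=B(1+O(N^{-c}))$ for some $c>0$, and $(\ref{Bsize})$ still holds.
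\end{thm}

{\bf Proof.} The scaling, the evaluation of $B$ and the passage to Gaussian coefficients in Section 2 used only $u>1$, and the last of these cost $O(y^{1-c})$. Now take $y_0=\sqrt N=y^{u/2}$, and form no blocks. Fixing $w$ costs $O(\sqrt{y_0y})=O(y^{1-c})$, and so does removing the primes $p\le y_0$ from $B$. No $n\le N$ has two prime factors above $y_0$. Thus $H(z)=\sum_p\Re(\gamma_pz_p)$, with $v_p=\E|\gamma_p|^2=\sum_{p|n}b_n^2$, and $\max H=\sum_p|\gamma_p|$. By (\ref{len}), with $\tilde v_p=\E\gamma_p^2$,
$$\frac{\sqrt\pi}2\sqrt{v_p}\,\Big(1-\frac{|\tilde v_p|}{v_p}\Big)\le\E|\gamma_p|\le\frac{\sqrt\pi}2\sqrt{v_p}.$$
The right side gives the upper bound for every $w$. The mean of $|\tilde v_p|/v_p$ over $w$ is at most $\max_kb_{kp}/\sqrt{v_p}=O(y^{-c})$, which gives the lower bound. \cqfd

We end with the boundary case studied in \cite{LW2}. Put $I_\kappa(v)=\int_0^v\rho_\kappa$.

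\begin{thm}\label{t3}
Let $d$ satisfy $(\ref{hyp})$ and let $\sigma=1/2$. Define $S$ with independent rotation invariant complex Gaussian variables $\varepsilon_n$, $\E|\varepsilon_n|^2=1$. For fixed $1<u<2$ we have $S=B(1+O(N^{-c}))$ for some $c>0$. For fixed $u>2$, formula $(\ref{main})$ holds with $\theta=\kappa I_\kappa(u-2)/I_\kappa(u-1)$. In both cases
$$B\sim\big(\pi\kappa c_d\,I_\kappa(u-1)\,\tau\,(\log y)^{\kappa-1}\big)^{1/2}.$$
\end{thm}

{\bf Proof.} The assumption $\sigma<1/2$ was used in three places. The first is (\ref{Psi}). Partial summation now gives $\Psi_d(x^v,x)\sim c_dI_\kappa(v)(\log x)^\kappa$. With the same definition of $c_N$, this yields $\|b\|_2^2\asymp y$, the stated size of $B$ and, for $u>2$, the relations (\ref{var}) with the new $\theta$. The second is the passage to Gaussian coefficients, which is no longer needed. The third is the choice of $w$ making the $\tilde v_J$ small; here they all vanish, by rotation invariance. The rest of the proofs of Theorems \ref{t1} and \ref{t2} applies unchanged. \cqfd

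\end{document}
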